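\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bPs}{\boldsymbol{\Psi}}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\etal}{\textit{et al.}}
\DeclareMathOperator{\tr}{tr}
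\DeclareMathOperator{\im}{im}

\title{Stability of Continuous Simplicial Neural Networks\\ from a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat kernels of Hodge Laplacians give simplicial neural networks a receptive field that can be tuned continuously. For the continuous simplicial neural network COSIMO, Einizade, Thanou, Malliaros, and Giraldo proved that these filters are stable under errors in the incidence matrices. However, their proof imports a perturbation theorem for the matrix exponential, and the usual shortcut needs Duhamel's integral formula. In this work, we give a self-contained proof that needs neither. Laplacians and heat kernels are both Gram matrices, so one difference-of-squares inequality controls both. The proof takes a few lines, keeps the original hypotheses, and removes the exponential factors from the bound. We also give a short proof of the companion over-smoothing estimate, with two corrections to its statement that an example on four nodes shows to be needed.
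\end{abstract}

\section{Introduction}

Simplicial neural networks (SNNs) learn from signals on the nodes, edges, triangles, and higher simplices of a complex \cite{yang}. The complex enters through its incidence matrices, which are often estimated from data. It is therefore important to know how an error in these matrices reaches the output.

Einizade \etal~\cite{cosimo} introduced COSIMO, an SNN whose filters are heat kernels of the lower and upper Hodge Laplacians. Their stability theorem \cite[Theorem 4.4]{cosimo}, which we take as their main result, is proved in two stages. An algebraic inequality passes from incidence matrices to Laplacians, and a quoted analytic estimate passes from Laplacians to heat kernels. This raises a question: \textit{does the second stage need a tool of its own?}

We show that it does not. A Laplacian is the Gram matrix of an incidence matrix or its transpose. The heat kernel at time $t$ is the Gram matrix of the heat kernel at time $t/2$. The inequality of the first stage therefore also says that doubling the time at most doubles the error, so the error never exceeds its linearization at time zero. Our contributions are the following:
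\begin{itemize}
\itemsep0em
\item We prove the stability theorem from this one inequality, with no integral and no quoted perturbation result. The bound is smaller than the original one and is asymptotically attained.
\item We prove the other theorem on COSIMO, the over-smoothing estimate \cite[Theorem 5.3]{cosimo}, in corrected form, using one triangle inequality on each Hodge subspace.
\item We show by an example that the over-smoothing estimate is false without the corrections.
\end{itemize}

\section{Related Work}

The sensitivity of the matrix exponential was studied by Van Loan \cite{vanloan}, and Song \etal~\cite{song} analyzed the robustness of graph neural diffusion. Citing these works, the proof in \cite{cosimo} uses, without reproving it, the estimate
\[
\|e^{-t\tilde\bL}-e^{-t\bL}\|\le t\,\|\tilde\bL-\bL\|\,\|e^{-t\bL}\|\,e^{t\|\tilde\bL-\bL\|}.
\]
When both semigroups are contractive, the better bound $t\|\tilde\bL-\bL\|$ is classical. Its standard proof differentiates the product $e^{-(t-r)\tilde\bL}e^{-r\bL}$, integrates over $r$ to obtain Duhamel's formula, and bounds the integrand; see Aleksandrov and Peller \cite[Section 5]{ap} for dissipative operators. Substituting this argument into \cite{cosimo} gives the simplest earlier route to the stability theorem that we know.

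Passing from short to long times is also an old idea. Our halving step is the dyadic form of the telescoping estimate in the proof of the Lie product formula \cite[Chapter IX]{bhatia}, and it rests on the identity behind scaling and squaring \cite{moler}. We claim neither this device nor the semigroup bound as new. Our observation is that, for Hodge heat kernels, the halving step is an instance of the Gram inequality that the earlier proofs already use for the Laplacians. Their separate analytic ingredient can thus be deleted.

For over-smoothing, Cai and Wang \cite{cai} bounded the Dirichlet energy across a graph layer, using that ReLU does not increase it. Bodnar \etal~\cite{bodnar} extended this approach to restricted classes of sheaves, and Yang \etal~\cite{yang} studied discrete SNNs. More recently, Liao \etal~\cite{liao} followed the three Hodge components separately and bounded the mass that a nonlinearity moves between them. We use the same classical decomposition \cite{lim} in place of the six trace terms and six lemmas of \cite[Appendices D and F]{cosimo}.

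\section{Preliminaries}

\subsection{Notation and Simplicial Complexes}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_\Fro$ for the Frobenius norm. A matrix $\bX$ with $F$ columns satisfies $\|\bX\|_\Fro^2\le F\|\bX\|^2$.

\textbf{Hodge Laplacians.} Fix a finite oriented simplicial complex. Let $\bB_k$ be the signed incidence matrix between its $(k-1)$-simplices and $k$-simplices, so that $\bB_k\bB_{k+1}=\mathbf 0$. Matrices and signals of absent orders, such as $\bB_0$, are zero. The lower, upper, and full Laplacians are
\[
\bL_{k,d}=\bB_k^\top\bB_k,\qquad \bL_{k,u}=\bB_{k+1}\bB_{k+1}^\top,\qquad \bL_k=\bL_{k,d}+\bL_{k,u}.
\]

\textbf{Dirichlet energy.} A $k$-signal is a matrix $\bX$ with one row per $k$-simplex. Its energy is
\[
E(\bX)=\tr(\bX^\top\bL_k\bX)=\|\bB_k\bX\|_\Fro^2+\|\bB_{k+1}^\top\bX\|_\Fro^2 .
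\]

\subsection{Continuous Simplicial Neural Network}

\textbf{Filter.} For receptive fields $t_d,t_u\ge0$, put $\bH_d=e^{-t_d\bL_{k,d}}$ and $\bH_u=e^{-t_u\bL_{k,u}}$. The filter of \cite{cosimo} maps three initial conditions $\bx_{k,d}(0)$, $\bx_{k,u}(0)$, and $\bx_k(0,0)$ to
\begin{equation}\label{eq:filter}
\by=\bH_d\big(\bx_{k,d}(0)+\bx_k(0,0)\big)+\bH_u\big(\bx_{k,u}(0)+\bx_k(0,0)\big).
\end{equation}

\textbf{Layer.} With $F$ features and $F\times F$ weight matrices, which may depend on $k$ and $l$, a COSIMO layer is $\bX_k^{l+1}=\sigma(\bY)$, where
\begin{equation}\label{eq:layer}
\bY=\bH_d\big(\bB_k^\top\bX_{k-1}^l\bTh_d+\bX_k^l\bPs_d\big)+\bH_u\big(\bB_{k+1}\bX_{k+1}^l\bTh_u+\bX_k^l\bPs_u\big).
\end{equation}
The activation $\sigma(y)=\max\{y,\alpha y\}$, with $0\le\alpha\le1$, acts entrywise. This covers ReLU, LeakyReLU, and the identity.

The two theorems below are proved in Appendices \ref{app:stab} and \ref{app:os}, independently of each other.

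\section{Stability Analysis}

We use the additive perturbation model of \cite{cosimo}. The errors are arbitrary real matrices. They need not be small, and the perturbed matrices need not come from a complex. Let $\tilde\by$ be the output of \eqref{eq:filter}, for the same initial conditions, when the Laplacians are formed from the perturbed matrices.

\begin{theorem}\label{thm:stab}
Let $\tilde\bB_k=\bB_k+\mathbf E_k$ and $\tilde\bB_{k+1}=\bB_{k+1}+\mathbf E_{k+1}$, with $\|\mathbf E_k\|\le\epsilon_k$ and $\|\mathbf E_{k+1}\|\le\epsilon_{k+1}$. Then
\begin{equation}\label{eq:stab}
\|\tilde\by-\by\|\le t_d\delta_{k,d}\big(\|\bx_{k,d}(0)\|+\|\bx_k(0,0)\|\big)+t_u\delta_{k,u}\big(\|\bx_{k,u}(0)\|+\|\bx_k(0,0)\|\big),
\end{equation}
where $\delta_{k,d}=2\sqrt{\lambda_{\max}(\bL_{k,d})}\,\epsilon_k+\epsilon_k^2$ and $\delta_{k,u}=2\sqrt{\lambda_{\max}(\bL_{k,u})}\,\epsilon_{k+1}+\epsilon_{k+1}^2$.
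\end{theorem}

The bound of \cite[Theorem 4.4]{cosimo} is \eqref{eq:stab} with its two terms multiplied by $e^{t_d\delta_{k,d}}\ge1$ and $e^{t_u\delta_{k,u}}\ge1$, respectively. Theorem \ref{thm:stab} therefore implies it in full. Since $\epsilon^2\le\epsilon$ for $0\le\epsilon\le1$, we also recover \cite[Corollary 4.5]{cosimo}.

\begin{corollary}
Fix the complex, the receptive fields, and the initial conditions. For $\epsilon_k,\epsilon_{k+1}\le1$, we have $\|\tilde\by-\by\|=\mathcal O(\epsilon_k)+\mathcal O(\epsilon_{k+1})$.
\end{corollary}

\begin{remark}
As in \cite{cosimo}, the initial conditions are not perturbed. Suppose instead that $\bx_{k,d}(0)=\bB_k^\top\bx_{k-1}$ and $\bx_{k,u}(0)=\bB_{k+1}\bx_{k+1}$ are recomputed from the perturbed matrices. The perturbed heat kernels have norm at most one, so it suffices to add $\epsilon_k\|\bx_{k-1}\|+\epsilon_{k+1}\|\bx_{k+1}\|$ to \eqref{eq:stab}.
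\end{remark}

\section{Understanding Over-smoothing in COSIMO}

We now bound the energy after one layer. Let $w$ be the largest spectral norm of a weight matrix, and let $\lambda=\max_j\|\bB_j\|^2$ be the largest eigenvalue of any lower or upper Laplacian. Let $\varphi\ge0$ be any number such that $\varphi\le t_d\mu$ for every positive eigenvalue $\mu$ of $\bL_{k,d}$, and $\varphi\le t_u\mu$ for every positive eigenvalue $\mu$ of $\bL_{k,u}$.

\begin{theorem}\label{thm:os}
Let $s\ge w^2$ and $q=e^{-\varphi}$. The layer \eqref{eq:layer} satisfies
\begin{equation}\label{eq:os}
\begin{split}
E(\bX_k^{l+1})\le{}& s(1+q^2)E(\bX_k^l)+sq^2\lambda\big(E(\bX_{k-1}^l)+E(\bX_{k+1}^l)\big)\\
&+2Fs(q+q^2)\lambda^{3/2}\|\bX_k^l\|\big(\|\bX_{k-1}^l\|+\|\bX_{k+1}^l\|\big)+2Fs\kappa\lambda\|\bX_k^l\|^2
\end{split}
\end{equation}
with $\kappa=1$. If $E(\sigma(\bY))\le E(\bY)$, which is always the case when $k=0$ or $\sigma$ is the identity, then \eqref{eq:os} holds with $\kappa=q$.
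\end{theorem}

The statement of \cite[Theorem 5.3]{cosimo} is \eqref{eq:os} with $s=\sqrt w$, $\kappa=q$, and $\varphi=\min_j\{t_d\lambda_{\min}(\bL_{j,d}),t_u\lambda_{\min}(\bL_{j,u})\}$. There are two differences.

\textit{i}) The value $s=\sqrt w$ is covered by Theorem \ref{thm:os} when $w\le1$. It cannot be valid for all $w$, because the energy scales quadratically with the weights.

\textit{ii}) If $\lambda_{\min}$ means the least eigenvalue, then $\varphi=0$ because $\bL_0$ is singular, and the two values of $\kappa$ agree. The proof in \cite{cosimo} uses the least \emph{positive} eigenvalue, and it borrows $E(\sigma(\bY))\le E(\bY)$ from the graph case \cite{cai}. For $k\ge1$ this inequality can fail, and so can \eqref{eq:os} with $\kappa=q$.

Section \ref{sec:example} exhibits both failures.

\section{Comparison and Examples}

\subsection{Stability}

\textbf{Comparison of proofs.} Table \ref{tab:compare} lists the ingredients of the three proofs of stability. Our proof uses three facts about the exponential of a positive semidefinite matrix: it is a symmetric contraction at negative times, $e^{-t\bL}=(e^{-t\bL/2})^2$, and $e^{-h\bL}=\bI-h\bL+\mathcal O(h^2)$. Each is a scalar fact applied to the eigenvalues of a single matrix. The only estimate that involves two noncommuting matrices is the Gram inequality.

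\begin{table}[ht]
\centering
\caption{Ingredients of the proofs of the stability theorem.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
\textbf{Ingredient} & \textbf{Proof in \cite{cosimo}} & \textbf{Duhamel route} & \textbf{Appendix \ref{app:stab}}\\
\midrule
Gram inequality & yes & yes & yes\\
Basic properties of $e^{-t\bL}$ & yes & yes & yes\\
Integral formula for the error & inside the citation & yes & no\\
Quoted perturbation theorem & yes & no & no\\
\midrule
Resulting coefficient & $t\delta e^{t\delta}$ & $t\delta$ & $t\delta$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Tightness.} Suppose $\bB_k\ne\mathbf 0$ and $\epsilon_k>0$, and take $\mathbf E_k=\epsilon_k\bB_k/\|\bB_k\|$. Let $\bx_{k,d}(0)$ be a unit eigenvector for the top eigenvalue $\mu$ of $\bL_{k,d}$, and let the other initial conditions vanish. The perturbation moves $\mu$ to $\mu+\delta_{k,d}$, so $\|\tilde\by-\by\|=e^{-t_d\mu}(1-e^{-t_d\delta_{k,d}})$. The ratio of the two sides of \eqref{eq:stab} tends to $1$ as $t_d\to0$.

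\subsection{Over-smoothing}\label{sec:example}

Consider the cycle with oriented edges $1\to3$, $2\to3$, $2\to4$, $1\to4$, and no triangles. Then
\[
\bL_1=\begin{pmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{pmatrix}.
\]
Both $\bL_0$ and $\bL_1$ have eigenvalues $0,2,2,4$, and $\bx=(1,-1,1,-1)^\top$ lies in $\ker\bL_1$. Take $k=F=1$, $t_d=t_u=1$, $\bX_1^l=\bx$, and $\bX_0^l=\mathbf 0$, with all weights equal to $w>0$ and $\sigma=\operatorname{ReLU}$. Then $\bY=2w\bx$ and $\sigma(\bY)=(2w,0,2w,0)^\top$, so \eqref{eq:os} reads
\[
16w^2\le32s\kappa .
\]
With $w=4$ and $s=\sqrt w$, this is false for every $\kappa\le1$. With $w=s=1$, it is false for $\kappa=e^{-2}$, the value of $q$ given by the least positive eigenvalue. Here ReLU creates energy from a harmonic flow, which diffusion does not damp.

\section{Conclusion and Limitations}

We have derived the stability theorem for COSIMO, with a smaller bound, by applying one inequality for Gram matrices first to incidence matrices and then to heat kernels. We have also proved a corrected over-smoothing estimate by treating the three Hodge components separately.

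Like the original theorem, Theorem \ref{thm:stab} concerns the exact filter and does not cover the truncated eigendecomposition used in implementations. Theorem \ref{thm:os} is an upper bound for one layer, so it does not show that any choice of receptive field prevents over-smoothing. We have not revisited the results of \cite{cosimo} on discrete SNNs.

\begin{thebibliography}{99}
\bibitem{yang} M. Yang, G. Leus, and E. Isufi, ``Hodge-aware convolutional learning on simplicial complexes,'' \emph{Transactions on Machine Learning Research}, 2025.
\bibitem{cosimo} A. Einizade, D. Thanou, F. D. Malliaros, and J. H. Giraldo, ``Continuous simplicial neural networks,'' arXiv:2503.12919, 2025.
\bibitem{vanloan} C. Van Loan, ``The sensitivity of the matrix exponential,'' \emph{SIAM Journal on Numerical Analysis}, vol. 14, pp. 971--981, 1977.
\bibitem{song} Y. Song, Q. Kang, S. Wang, K. Zhao, and W. P. Tay, ``On the robustness of graph neural diffusion to topology perturbations,'' in \emph{NeurIPS}, 2022. arXiv:2209.07754.
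\bibitem{ap} A. B. Aleksandrov and V. V. Peller, ``Functions of perturbed dissipative operators,'' arXiv:1009.0298, 2010.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{moler} C. Moler and C. Van Loan, ``Nineteen dubious ways to compute the exponential of a matrix,'' \emph{SIAM Review}, vol. 20, pp. 801--836, 1978.
\bibitem{cai} C. Cai and Y. Wang, ``A note on over-smoothing for graph neural networks,'' arXiv:2006.13318, 2020.
\bibitem{bodnar} C. Bodnar, F. Di Giovanni, B. P. Chamberlain, P. Li\`o, and M. M. Bronstein, ``Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs,'' in \emph{NeurIPS}, 2022. arXiv:2202.04579.
\bibitem{liao} I. Liao, M. Krahn, E. Ulusoy, L. Bastian, and T. Birdal, ``Hodge spectral concentration in simplicial complex neural networks,'' arXiv:2611.41894, 2026.
\bibitem{lim} L.-H. Lim, ``Hodge Laplacians on graphs,'' \emph{SIAM Review}, vol. 62, pp. 685--715, 2020.
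\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

\begin{proof}
For real matrices of the same size, $\bQ^\top\bQ-\bP^\top\bP=\bQ^\top(\bQ-\bP)+(\bQ-\bP)^\top\bP$. This gives the Gram inequality
\begin{equation}\label{eq:gram}
\|\bQ^\top\bQ-\bP^\top\bP\|\le(\|\bP\|+\|\bQ\|)\,\|\bQ-\bP\| .
\end{equation}
Write $\bL=\bB_k^\top\bB_k$, $\tilde\bL=\tilde\bB_k^\top\tilde\bB_k$, and $\Delta(t)=\|e^{-t\tilde\bL}-e^{-t\bL}\|$ for $t\ge0$.

Applied to $\bB_k$ and $\tilde\bB_k$, inequality \eqref{eq:gram} gives $\|\tilde\bL-\bL\|\le(2\|\bB_k\|+\epsilon_k)\epsilon_k=\delta_{k,d}$.

The matrices $e^{-t\bL/2}$ and $e^{-t\tilde\bL/2}$ are symmetric and have norm at most $1$, because $\bL$ and $\tilde\bL$ are positive semidefinite. Applied to them, \eqref{eq:gram} gives $\Delta(t)\le2\Delta(t/2)$. Since $e^{-h\tilde\bL}-e^{-h\bL}=h(\bL-\tilde\bL)+\mathcal O(h^2)$ as $h\to0$,
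\[
\Delta(t)\le2^n\Delta(t/2^n)\xrightarrow[n\to\infty]{}t\,\|\tilde\bL-\bL\|\le t\,\delta_{k,d}.
\]
Thus $\bH_d$ changes by at most $t_d\delta_{k,d}$ in norm. With $\bB_{k+1}^\top$ in place of $\bB_k$, the same argument shows that $\bH_u$ changes by at most $t_u\delta_{k,u}$. The triangle inequality in \eqref{eq:filter} now gives \eqref{eq:stab}.
\end{proof}

\section{Proof of Theorem \ref{thm:os}}\label{app:os}

\begin{proof}
We drop the layer index. Since $\bB_k\bB_{k+1}=\mathbf 0$, the signal space is the orthogonal sum
\[
\im\bB_k^\top\oplus\im\bB_{k+1}\oplus\ker\bL_k .
\]
The matrix $\bL_{k,d}$ is positive definite on the first summand and zero on the others. So $\bH_d$ preserves the first summand, has norm at most $q$ there, and is the identity on the others. The same holds for $\bL_{k,u}$ and $\bH_u$ with the second summand. The decomposition also gives $\|\bL_j\|\le\lambda$ at every order $j$.

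For $\theta\in\{0,\frac12\}$, put $\bM=((1-\theta)\bL_k+\theta\lambda\bI)^{1/2}$ and $N(\bZ)=\|\bM\bZ\|_\Fro$. Then
\begin{equation}\label{eq:N}
N(\bZ)^2=(1-\theta)E(\bZ)+\theta\lambda\|\bZ\|_\Fro^2\le\lambda\|\bZ\|_\Fro^2 .
\end{equation}

\textit{The activation.} We have $\sigma(\bY)=(1-\beta)\bY+\beta|\bY|$, where $\beta=(1-\alpha)/2\in[0,\frac12]$ and the absolute value is entrywise. Convexity of $E$ and the bound $E(\cdot)\le\lambda\|\cdot\|_\Fro^2$ give
\[
E(\sigma(\bY))\le(1-\beta)E(\bY)+\beta\lambda\|\bY\|_\Fro^2\le\tfrac12E(\bY)+\tfrac12\lambda\|\bY\|_\Fro^2 .
\]
Hence $E(\sigma(\bY))\le N(\bY)^2$ always holds with $\theta=\frac12$, and it holds with $\theta=0$ when $E(\sigma(\bY))\le E(\bY)$. The latter is true for $k=0$, since $E$ is then a sum of squared differences of entries and $\sigma$ is $1$-Lipschitz. It remains to bound $N(\bY)^2$.

\textit{The linear part.} Split $\bX_k=\bG+\bC+\bR$ along the three summands. The corresponding components of $\bY$ are
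\[
\bH_d(\bB_k^\top\bX_{k-1}\bTh_d+\bG\bPs_d)+\bG\bPs_u,\qquad
\bH_u(\bB_{k+1}\bX_{k+1}\bTh_u+\bC\bPs_u)+\bC\bPs_d,\qquad
\bR(\bPs_d+\bPs_u).
\]
The matrix $\bM$ preserves the summands and commutes with $\bH_d$ and $\bH_u$. Right multiplication by a weight matrix multiplies $N$ by at most $\sqrt s$. Put $a=N(\bB_k^\top\bX_{k-1})$ and $b=N(\bB_{k+1}\bX_{k+1})$. Orthogonality and the triangle inequality on each component give
\begin{align}
N(\bY)^2&\le s\Big[\big(qa+(1+q)N(\bG)\big)^2+\big(qb+(1+q)N(\bC)\big)^2+4N(\bR)^2\Big]\notag\\
&\le s\Big[q^2(a^2+b^2)+2(q+q^2)N(\bX_k)(a+b)+S\Big],\label{eq:three}
\end{align}
where $S=(1+q)^2\big(N(\bG)^2+N(\bC)^2\big)+4N(\bR)^2$.

By \eqref{eq:N} and the definition of $E$,
\[
a^2\le\lambda E(\bX_{k-1})\le F\lambda^2\|\bX_{k-1}\|^2,\qquad
b^2\le\lambda E(\bX_{k+1})\le F\lambda^2\|\bX_{k+1}\|^2,\qquad
N(\bX_k)^2\le F\lambda\|\bX_k\|^2 .
\]
So the first two terms of \eqref{eq:three} are at most the second and third terms of \eqref{eq:os}.

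Finally, $E(\bR)=0$ and $q\le1$ give $S\le(1-\theta)(1+q)^2E(\bX_k)+4\theta F\lambda\|\bX_k\|^2$. For $\theta=\frac12$ we use $(1+q)^2\le2(1+q^2)$, and for $\theta=0$ we use $2qE(\bX_k)\le2qF\lambda\|\bX_k\|^2$. We obtain
\[
S\le(1+q^2)E(\bX_k)+2F\kappa\lambda\|\bX_k\|^2,
\]
with $\kappa=1$ and $\kappa=q$, respectively. After multiplication by $s$, these are the first and last terms of \eqref{eq:os}.
\end{proof}

\end{document}
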